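\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\title{Strong Approximation of I.I.D.\ Sums with Error Optimal up to Logarithms for Each Distribution, with Applications to High--Dimensional Covariance Matrices}
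\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each centered law on $\R^L$ with a finite second moment, we determine up to logarithms how closely a random walk with $n$ i.i.d.\ steps can be coupled with a Brownian motion in the Euclidean norm. The optimal mean square error, uniformly in time, is an explicit functional of the rate--distortion functions of the spectral components of one step, up to a power of $\log n$ and for every $L$. For the expected squared supremum, the expected largest squared step must be added, and this term carries one further factor $\log(nL)$. Consequently, Wasserstein bounds for the individual partial sums always upgrade to a coupling of whole paths.

As an application we approximate arbitrarily many $\ell_2$--bounded bilinear forms of a sample covariance matrix in mean square over the forms, jointly with the trace and with linear shrinkage estimators. The observations may come from a nonlinear time series with summable dependence and sub--Weibull projections. For independent $d$--dimensional observations with tail exponent $\alpha\in(0,2]$, the worst--case squared error is $\min\{1,d^{2-\alpha/2}/n\}$ up to logarithms.
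\end{abstract}

\section{Introduction}

Inference on a high--dimensional covariance matrix often goes through projections, such as portfolios, principal component scores or coefficients with respect to a dictionary. Given observations $Y_1,\dots,Y_n$ in $\R^d$ with $\Sigma=EY_iY_i'$ and $L$ pairs of weighting vectors, the associated bilinear forms make up the process
\begin{equation}\label{Dn}
\cD_n(t)=\frac1{\sqrt{nL}}\Bigl(\sum_{i\le nt}v_j'(Y_iY_i'-\Sigma)w_j\Bigr)_{j=1}^L,\qquad t\in[0,1].
\end{equation}
Continuing \cite{SvS17}, Steland and von Sachs \cite{SvS18} set out to approximate $\cD_n$ by a Brownian motion without tying $L$ or $d$ to $n$. In their model one scalar innovation sequence drives all coordinates linearly, and their uniform approximation is conditional on the growth of an unspecified constant. They ask how far beyond linear processes such results reach. Behind this lies a question that already arises for independent observations: given the distribution, what is the best possible approximation?

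Let $S(t)=\sum_{i\le t}X_i$ be a random walk in $\R^L$. Its strong approximation goes back to Koml\'os, Major and Tusn\'ady \cite{KMT} for $L=1$; see \cite{Einmahl,Zaitsev} for vectors. For a single sum in growing dimension, bounds in the quadratic Wasserstein distance are known for bounded steps \cite{Zhai,EMZ}, under fourth moments \cite{Bonis,FSWW,Ruan}, under a Poincar\'e inequality \cite{CFP} and for log--concave steps \cite{Braz}. Mies and Steland \cite{MS} obtain path couplings from \cite{EMZ} by blocking, and Fang, Su, Wang and Wang \cite{FSWW} use a dyadic construction. These bounds depend on the law through moments or a regularity constant. They can be sharp for the worst law in a class and still far from the truth for a given law. For example, there are two laws on $\{-1,1\}^L$ with the same mixed moments up to order four whose optimal squared errors differ by a factor of about $\min\{n,L\}$, see Remark~\ref{RemIso}.

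Here we find the error for each individual law. Let $\Phi(r)$ be the largest part of $E|X_1|^2$ that can be explained by $r$ nats of information about $X_1$. If $X_1$ is centered with identity covariance, our main theorem states that
\begin{equation}\label{Intro}
\inf_{\text{couplings}}E\sup_{t\le n}|S(t)-B(t)|^2\ \approx\ E\max_{i\le n}|X_i|^2+\sup_{r>0}\,\Phi(r)\min\Bigl\{n,\frac{\Phi(r)}r\Bigr\}.
\end{equation}
The lower bound holds up to an absolute constant and the upper bound up to a power of $\log n$, whatever $L$ is. For a general covariance matrix there is an analogous formula that sums over its dyadic spectral blocks. The first term may then cost one more factor $\log(nL)$.

The upper bound is the main work. We split a step into martingale increments whose conditional second moments can be changed only by a large amount of information. This is in the spirit of Eldan's entropy--efficient decompositions \cite{Eldan}. As in Eldan, Mikulincer and Zhai \cite{EMZ}, we embed the sum in a continuous martingale. Their method needs its diffusion matrix to concentrate, which fails in our generality. We first replace that matrix by its conditional expectation given the current position, using the mimicking theorem \cite{Gyongy,BS}. After Gaussian smoothing the position carries little information, so this conditional expectation does concentrate. Paths are then assembled from Haar coefficients, as in \cite{KMT}, by successive conditional couplings \cite{Talagrand} built from the F\"ollmer drift \cite{Lehec}.

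We use two sets of assumptions. Throughout, $|\cdot|$ is the Euclidean norm and $\|\xi\|_p=(E|\xi|^p)^{1/p}$.

\medskip\noindent\textbf{Assumption (A):} $X,X_1,X_2,\dots$ are i.i.d.\ in $\R^L$ with $EX=0$ and $E|X|^2<\infty$.

\medskip\noindent\textbf{Assumption (B):} $Y_i=f(\epsilon_i,\epsilon_{i-1},\dots)\in\R^d$ with i.i.d.\ random elements $\epsilon_i$. There are $\alpha\in(0,2]$ and $K,\varrho\ge1$ such that
\[
\sup_{|u|=1}\|u'Y_0\|_p\le Kp^{1/\alpha},\qquad \|Y_0\|_p\le K\sqrt\varrho\,p^{1/\alpha},\qquad p\ge1.
\]
The physical dependence measures \cite{Wu} $\delta_j=\sup_{|u|=1}\|u'(Y_j-Y_j^*)\|_4$ are summable, where $Y_j^*$ is $Y_j$ with $\epsilon_0$ resampled.

\medskip
The number $\varrho$ is an effective dimension, and $\varrho=d$ is always admissible. The two--sided characterization is proved under (A). Under (B) we obtain an upper bound for (\ref{Dn}) that does not involve $L$. For independent observations its square is $\varrho^{2-\alpha/2}/n$ up to logarithms, and the exponent is best possible. Long memory, which \cite{SvS18} allows, is not covered.

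Section~\ref{SecMain} contains the characterization and its proof. Section~\ref{SecCov} treats bilinear forms of sample covariance matrices, and Section~\ref{SecShr} the trace and shrinkage. The standard facts (F1)--(F6) used in the proofs are stated in the appendix.

\section{The optimal error in arbitrary dimension}\label{SecMain}

\subsection{Definitions}

Assume (A), and let $B$ be a Brownian motion with $\Cov B(1)=\Gamma=\Cov X$. For $n\ge2$ put
\[
\cE_n=\inf\sup_{t\in[0,n]}E|S(t)-B(t)|^2,\qquad \cE_n^*=\inf E\sup_{t\in[0,n]}|S(t)-B(t)|^2,
\]
where the infima run over all couplings of the two processes.

For a random vector $\xi$ write $\Var\xi=E|\xi-E\xi|^2$ and define
\[
\Phi_\xi(r)=\sup\{\Var E(\xi|\omega):I(\xi;\omega)\le r\},\qquad \Lambda_\xi(\lambda)=\sup_{r\ge0}\{\Phi_\xi(r)-\lambda r\}.
\]
Here $I$ is mutual information, and $\omega$ runs over all random elements of standard Borel spaces that are jointly distributed with $\xi$. Thus $\Var\xi-\Phi_\xi$ is Shannon's distortion--rate function for squared loss \cite{CT}. We also index $\Lambda$ by the law of $\xi$.

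Let $\Pi_k$, $k\in\mathbb Z$, be the spectral projection of $\Gamma$ for the interval $(4^{-k-1},4^{-k}]$. Set
\begin{gather*}
\cR_n=E|X|^2+\sup_{1\le w\le n}\ w\sum_k\Lambda_{\Pi_kX}(w4^{-k}),\\
\cM_n=E\max_{i\le n}|X_i|^2,\qquad \cM_n^*=\sum_kE\max_{i\le n}|\Pi_kX_i|^2 .
\end{gather*}

\subsection{Main results}

\begin{theorem}\label{Main}
There are absolute constants $c,C,a>0$ such that, under Assumption (A), for all $L\ge1$ and $n\ge2$,
\begin{itemize}
\item[(i)] $c\,\cR_n\le\cE_n\le C(\log n)^a\,\cR_n$;
\item[(ii)] $c\,(\cR_n+\cM_n)\le\cE_n^*\le C(\log n)^a\,(\cR_n+\cM_n^*)$;
\item[(iii)] $\cM_n\le\cM_n^*\le C\log(nL)\,\cM_n$.
\end{itemize}
\end{theorem}

We have not tried to optimize $a$. The lower bound in terms of $\cR_n$ uses one time point only. So, apart from the largest step, coupling a path costs only logarithms more than coupling its worst marginal. Let $W_p$ denote the Wasserstein distance of order $p$.

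\begin{corollary}\label{Transfer}
Under Assumption (A), Theorem~\ref{Main} remains true with $\cR_n$ replaced by
\[
\cW_n=E|X|^2+\max_{t=1,\dots,n}W_2^2\bigl(S(t),\cN(0,t\Gamma)\bigr).
\]
\end{corollary}

\begin{remark}\label{RemIso}\upshape
If $\Gamma=\Id$, there is one block and $\cM_n^*=\cM_n\ge L$. The supremum of $w(\Phi-wr)$ over $0<w\le n$ is within a factor $4$ of $\Phi\min\{n,\Phi/r\}$, and values $w<1$ contribute at most $L$. This gives (\ref{Intro}).

For $L$ independent signs, (F1) gives $\Phi_X(r)\le\min\{2r,L\}$, so $\cE_n^*$ is of order $L$ up to logarithms. For the four--wise independent signs of (F6) we have $\Phi_X(4\log(2L))=L$, so $\cE_n^*\ge cL\min\{n,L/\log(2L)\}$.
\end{remark}

\subsection{Proofs}

The constants $c,C,a$ may change from line to line, and $x\lesssim y$ means $x\le C(\log n)^ay$. The letter $Z$, with or without an index, denotes a standard Gaussian vector, and $D(\cdot\|\cdot)$ is relative entropy.

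\begin{proof}[Proof of the lower bounds and of (iii)]
Fix an integer $t\le n$, a coupling of $X_1,\dots,X_t$ with $G\sim\cN(0,t\Gamma)$, and an orthogonal projection $\Pi$. Let $I(\Pi X;\omega)\le r$. Generate $\omega_i$ from $\Pi X_i$ by the same kernel, independently of everything else, and put $\Omega=(\omega_1,\dots,\omega_t)$. Then $\Var E(\Pi S(t)|\Omega)=t\Var E(\Pi X|\omega)$, and $I(G;\Omega)\le tr$ by data processing. Since conditional expectation contracts $L_2$,
\begin{equation}\label{Lower}
\sqrt{t\,\Phi_{\Pi X}(r)}\le\|\Pi(S(t)-G)\|_2+\sqrt{\Phi_{\Pi G}(tr)} .
\end{equation}
By (F1), $\Phi_{\Pi_kG}(tr)\le2t^24^{-k}r$. Squaring (\ref{Lower}) therefore gives
\[
t\Lambda_{\Pi_kX}(4t4^{-k})\le2E|\Pi_k(S(t)-G)|^2 .
\]
Sum over $k$, and take $t=\lfloor w/4\rfloor\ge w/8$ if $w\ge4$. For $w<4$ use $\Lambda_\xi\le\Var\xi$. Letting $t\uparrow1$ in the definition of $\cE_n$ shows that $\cE_n\ge E|X|^2$. Hence
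\begin{equation}\label{RW}
\cR_n\le16\,\cW_n\le32\,\cE_n\le32\,\cE_n^* .
\end{equation}
Because $B$ is continuous, we also have $\cE_n^*\ge\cM_n/4$.

In (iii) the first inequality is clear. The blocks with $4^{-k}\le\|\Gamma\|/(nL)$ together contribute at most $\|\Gamma\|\le\cM_n$ to $\cM_n^*$. There are at most $C\log(nL)$ other nonzero blocks, and each contributes at most $\cM_n$.
\end{proof}

By (\ref{RW}), Corollary~\ref{Transfer} follows from the theorem, so only the upper bounds remain. For $n<2^{10}$ they follow from Doob's inequality. Concatenating two independent couplings doubles the horizon at the cost of a constant factor. We may therefore assume
\[
n=2^J,\qquad J\ge10 .
\]

\begin{lemma}\label{Calc}
The function $\Lambda_\xi$ is nonincreasing and has the following properties.
\begin{itemize}
\item[(a)] $\Lambda_{E(\xi|\cG)}\le\Lambda_\xi$, and $\Lambda_{T\xi}(\lambda)\le s^2\Lambda_\xi(\lambda/s^2)$ for linear $T$ with $\|T\|\le s$.
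\item[(b)] $\Lambda_{(\xi_1,\dots,\xi_N)}(\sum_j\lambda_j)\le\sum_j\Lambda_{\xi_j}(\lambda_j)$.
\item[(c)] If $\mu,\mu'$ are laws with $\theta\mu'\le\mu$, then $\Lambda_{\mu'}(\lambda)\le\theta^{-2}\Lambda_\mu(\theta\lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\xi^\circ$ be $E(\xi|\cG)$ or $T\xi$, and generate $\omega$ from $\xi^\circ$ independently of everything else. Then $I(\xi;\omega)\le I(\xi^\circ;\omega)$, and $E(\xi^\circ|\omega)$ equals $E(\xi|\omega)$ or $TE(\xi|\omega)$, respectively.

(b) This follows from $I(\xi_j;\omega)\le I(\xi_1,\dots,\xi_N;\omega)$.

(c) Write $\mu=\theta\mu'+(1-\theta)\mu''$. If $\mu'$ is the mixture of conditional laws $\nu_\omega$, then $\mu$ is the mixture of the laws $\theta\nu_\omega+(1-\theta)\mu''$. This multiplies the variance of the conditional mean by $\theta^2$. By convexity of $D$, it multiplies the information by at most $\theta$.
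\end{proof}

\subsubsection*{Decomposition of one step}

Put $\varepsilon=n^{-2}$, and let $b$ be the Bures distance (F2). Call a finitely supported law $\nu$ with mean $\bar x$ and covariance $A$ \emph{$\lambda$--rigid} if $A\preceq\lambda\Id$ and, for every law $\nu'\ll\nu$,
\begin{equation}\label{Rigid}
b^2(Q_{\nu'}+\varepsilon\Id,A+\varepsilon\Id)\le2J\lambda\,D(\nu'\|\nu),\qquad Q_{\nu'}=\int(x-\bar x)(x-\bar x)'\,d\nu' .
\end{equation}

\begin{lemma}\label{Decomp}
Let $\xi$ take finitely many values and let $0<\lambda\le1$. There is a finitely valued $\omega$ such that $\lambda I(\xi;\omega)\le3\Var\xi$ and all conditional laws of $\xi$ given $\omega$ are $\lambda$--rigid.
\end{lemma}

\begin{proof}
Let $\vartheta=1/(2J)$ and $g(x)=(x+\varepsilon)^{1-\vartheta}-\varepsilon^{1-\vartheta}$. This function is increasing and concave, and $0\le g(x)\le2x$ because $\varepsilon^{-\vartheta}=2$. Put $H(\nu)=\tr\Cov\nu+\tr g(\Cov\nu)$. Among all finite mixtures $\mu=\sum_o\pi_o\nu_o$ representing the law $\mu$ of $\xi$, minimize
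\[
\sum_o\pi_o\{H(\nu_o)+\lambda D(\nu_o\|\mu)\}.
\]
The term in braces is continuous on a simplex. The convex hull of its graph is compact, so a minimizer exists. Let $\omega$ be the mixture label. Comparison with the trivial mixture gives $\lambda I(\xi;\omega)\le H(\mu)\le3\Var\xi$.

Let $\nu$ be a component, with mean $\bar x$ and covariance $A$, and let $\nu'\ll\nu$ have mean $\bar y$. For small $\theta>0$ write $\nu=\theta\nu'+(1-\theta)\nu''$. Splitting $\nu$ in this way cannot decrease the objective, so
\begin{equation}\label{Split}
H(\nu)-\theta H(\nu')-(1-\theta)H(\nu'')\le\lambda\{\theta D(\nu'\|\nu)+(1-\theta)D(\nu''\|\nu)\}=\lambda\theta D(\nu'\|\nu)+O(\theta^2).
\end{equation}
Set $\Psi(Q)=\tr\{g(A)+g'(A)(Q-A)-g(Q)\}$, which is nonnegative by concavity and (F3). We have $\Cov\nu'\preceq Q_{\nu'}$, $\Cov\nu''\preceq Q_{\nu''}$ and $A=\theta Q_{\nu'}+(1-\theta)Q_{\nu''}$. Since $\tr g$ is monotone, the left side of (\ref{Split}) is at least $\theta|\bar y-\bar x|^2+\theta\Psi(Q_{\nu'})$. Letting $\theta\downarrow0$ yields
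\begin{equation}\label{KKT}
|\bar y-\bar x|^2+\Psi(Q_{\nu'})\le\lambda D(\nu'\|\nu).
\end{equation}
Take $d\nu'=(1+su'(x-\bar x))\,d\nu$ and let $s\to0$. Then (\ref{KKT}) gives $|Au|^2\le\lambda u'Au/2$ for all $u$, so $A\preceq\lambda\Id/2$.

For $x>0$ and $0<y\le1$ we use the refined Young inequality of \cite{KM},
\[
y^{1-\vartheta}+(1-\vartheta)y^{-\vartheta}(x-y)-x^{1-\vartheta}\ \ge\ \vartheta y^{-\vartheta}(\sqrt x-\sqrt y)^2\ \ge\ \vartheta(\sqrt x-\sqrt y)^2 .
\]
Its first step is the weighted AM--GM inequality $(1-2\vartheta)x+2\vartheta\sqrt{xy}\ge x^{1-\vartheta}y^\vartheta$. Since $A+\varepsilon\Id\preceq\Id$, (F3) gives $\Psi(Q)\ge\vartheta\,b^2(Q+\varepsilon\Id,A+\varepsilon\Id)$. Now (\ref{KKT}) implies (\ref{Rigid}).
\end{proof}

We iterate this decomposition at the scales $\lambda_j=2^j/n$, $0\le j\le J$. Define
\[
\kappa(\xi)=\frac{\Var\xi}n+\sup_{0<\lambda\le1}\lambda\Lambda_\xi(\lambda).
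\]

\begin{lemma}\label{Chain}
Let $\xi$ have a finitely supported law $\mu$, let $\kappa(\xi)\le\kappa$, and let $0\le\delta\le1/8$. There is a finitely valued Markov chain $\xi^{(J)},\omega_{J-1},\xi^{(J-1)},\dots,\omega_0,\xi^{(0)}$ with the following properties.
\begin{itemize}
\item[(a)] The law $\mu^*$ of $\xi^{(0)}$ satisfies $(1-\delta)\mu^*\le\mu$.
\item[(b)] Given $\omega_j$, the law of $\xi^{(j)}$ is $\lambda_j$--rigid with mean $\xi^{(j+1)}$.
\item[(c)] The martingale increments $\Delta_j=\xi^{(j)}-\xi^{(j+1)}$, $j<J$, and $\Delta_J=\xi^{(J)}-E\xi^{(J)}$ satisfy $\lambda_jE|\Delta_j|^2\le C\kappa$ and $\delta\lambda_j|\Delta_j|^2\le CJ\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\delta_0=\delta/(J+1)$ and $\mu_0=\mu$. Suppose that $\mu_j$ has mean $\bar x_j$ and variance $v_j$. Let $\mu_j'$ be $\mu_j$ conditioned on $\{\delta_0|x-\bar x_j|^2\le v_j\}$, so that $(1-\delta_0)\mu_j'\le\mu_j$. If $j<J$, decompose $\mu_j'$ by Lemma~\ref{Decomp} with $\lambda=\lambda_j$. Let $\omega_j$ be the label and $\mu_{j+1}$ the law of the conditional mean.

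By Lemma~\ref{Calc}(a) and (c), $\lambda\Lambda_{\mu_j'}(\lambda)\le(1-\delta)^{-3}\kappa\le2\kappa$ for $\lambda\le1$. The information bound of Lemma~\ref{Decomp} then gives
\[
v_{j+1}\le\Lambda_{\mu_j'}(\lambda_j/12)+\tfrac14\Var\mu_j'\le24\kappa/\lambda_j+v_j/3 .
\]
Since $\lambda_0v_0\le\kappa$, induction shows that $\lambda_jv_j\le144\kappa$.

Draw $\xi^{(J)}$ from $\mu_J'$ and run the conditional laws of these decompositions downwards. Then (b) holds. At each level the law of $(\omega_j,\xi^{(j)})$ is at most $(1-\delta_0)^{-(J-j)}$ times the joint law in the decomposition of $\mu_j'$. This proves (a) and $E|\Delta_j|^2\le2v_j$. Finally, $\Delta_j$ is a difference of two points in the convex hull of the support of $\mu_j'$, so $\delta_0|\Delta_j|^2\le4v_j$.
\end{proof}

\subsubsection*{Sums with Gaussian noise}

The next lemma bounds the information gained from a small shift of Gaussian noise.

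\begin{lemma}\label{Shift}
Let $Z$ be independent of a random element $V$, and let $e=e(V)$ be a vector. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(V,Z+e)$ and $(V,Z)$. For any statistic $U$ on their common sample space and any integer $q\ge1$,
\[
\bigl\|D\bigl(\mathbb P(\cdot|U)\,\|\,\mathbb Q(\cdot|U)\bigr)\bigr\|_{L_q(\mathbb P)}\le Cq^2\|e\|_{2q}^2 .
\]
\end{lemma}

\begin{proof}
Let $\ell=\log(d\mathbb P/d\mathbb Q)$ and $\phi=\min\{\ell^2,|\ell|\}$. Under the two laws, $\ell$ is distributed as $e'Z\pm|e|^2/2$. Since $\min\{(x+y)^2,|x+y|\}\le4x^2+2|y|$, we have $\|\phi\|_q\le Cq\|e\|_{2q}^2$ under both.

With expectations under $\mathbb P$, the relative entropy in question equals $E(\ell|U)+\log E(e^{-\ell}|U)$. Put $x=E(\phi-\ell|U)\ge-1/4$ and $y=E(e^{-\ell}\one_{\{\ell<-1\}}|U)$. From $e^{-\ell}\one_{\{\ell\ge-1\}}\le1-\ell+\phi$ we obtain
\[
\log E(e^{-\ell}|U)\le\log(1+x+y)\le x+\log(1+2y).
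\]
So the entropy is at most $E(\phi|U)+\log(1+2y)$. To finish, use $\log^q(1+2y)\le2q!\,y$ and $Ey=\mathbb Q(\ell<-1)\le E_{\mathbb Q}\phi^q$.
\end{proof}

The central step replaces rigid increments by Gaussian ones. A single noise vector serves all summands.

\begin{lemma}\label{Replace}
Let $m\le n$, $1/n\le\lambda\le1$ and $q\in\{1,\dots,J\}$. Let $(\omega_i,\eta_i)$, $i\le m$, be independent finitely valued pairs such that the conditional laws $\nu_i$ of $\Delta_i=\eta_i-E(\eta_i|\omega_i)$ given $\omega_i$ are $\lambda$--rigid. Let $\Gamma_0=\sum_i\Cov\Delta_i$, and let $G\sim\cN(0,\Gamma_0)$ and $Z$ be independent of each other and of the pairs. Then
\[
W_{2q}\Bigl(\sum_i\eta_i+Z,\ \sum_iE(\eta_i|\omega_i)+G+Z\Bigr)\lesssim\sqrt\lambda\,\sigma,\qquad\sigma^2=\Bigl\|\sum_i|\Delta_i|^2\Bigr\|_q .
\]
\end{lemma}

\begin{proof}
Given the $\omega_i$, embed the laws $\nu_i$ in independent Walsh martingales $M_i$ as in (F5), with driving motions $\beta_i$, marks $\zeta_i$ and stopping times $\tau_i$. Put $T=4J^2$ and $\gamma=1/(2T)$, and note that $\gamma\ge1/n\ge m\varepsilon$. With an independent standard Brownian motion $N$, let
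\[
U_t=\sum_iE(\eta_i|\omega_i)+Z/\sqrt2+\sqrt\gamma\,N(t)+\sum_iM_i(t),\qquad t\le T.
\]
This martingale has diffusion matrix $K_t=\gamma\Id+\sum_i\one_{\{\tau_i>t\}}\zeta_i(t)\zeta_i(t)'$. We claim that
\begin{equation}\label{Claim}
\bigl\|b\bigl(E(K_t|U_t),EK_t\bigr)\bigr\|_{2q}\lesssim\sqrt\lambda\,\sigma,\qquad0<t\le T.
\end{equation}
By convexity of $b^2$, it suffices to prove this with $U_t$ replaced by the larger $\sigma$--field $\cU$ generated by $U_t$ and all $\omega_i,\beta_i$. Let $A_i=\Cov\nu_i$ and $\tilde K_t=\gamma\Id+\sum_i\one_{\{\tau_i>t\}}A_i$.

Given all $\omega_i,\beta_i$, the marks $\zeta_i(t\wedge\tau_i)$ have the product law $\bigotimes_i\nu_i$. Let $\nu^\cU$ be their joint law given $\cU$. We use subadditivity of $b^2$ with $\gamma\ge m\varepsilon$, then (\ref{Rigid}), then superadditivity of relative entropy with respect to a product law. This gives
\[
b^2\bigl(E(K_t|\cU),\tilde K_t\bigr)\le2J\lambda\,D\Bigl(\nu^\cU\,\Big\|\,\bigotimes_i\nu_i\Bigr).
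\]
Given the $\omega_i$, observing $U_t$ amounts to observing $e=(1/2+\gamma t)^{-1/2}\sum_iM_i(t)$ plus independent standard Gaussian noise. Without the shift $e$, the conditional law of the marks would remain $\bigotimes_i\nu_i$. By Lemma~\ref{Shift} the last entropy therefore has $L_q$ norm at most $Cq^2\|e\|_{2q}^2$. The martingale property and (F4) give $\|e\|_{2q}\le\sqrt2\|\sum_i\Delta_i\|_{2q}\le Cq\sigma$.

Next, $\tilde K_t-EK_t$ is a sum of independent centered matrices, and $\|A_i\|_F^2\le\lambda\tr A_i=\lambda E(|\Delta_i|^2|\omega_i)$. By (F3), symmetrization, (F4) and Jensen's inequality,
\[
\|b(\tilde K_t,EK_t)\|_{2q}\le Cq\gamma^{-1/2}\Bigl\|\sum_i\|A_i\|_F^2\Bigr\|_q^{1/2}\lesssim\sqrt\lambda\,\sigma .
\]
The triangle inequality now proves (\ref{Claim}).

By the mimicking theorem in (F5), there is a process with $d\hat U_t=\hat s(t,\hat U_t)\,d\hat N(t)$ that has the same law as $U_t$ at each time, where $\hat s\hat s'(t,U_t)=E(K_t|U_t)$ for almost all $t$. Polar decomposition provides measurable orthogonal matrices $O_t=O(t,\hat U_t)$ with $\|\hat s-(EK_t)^{1/2}O_t\|_F=b(\hat s\hat s',EK_t)$. By L\'evy's characterization, $\hat G=\int_0^T(EK_t)^{1/2}O_t\,d\hat N(t)$ is Gaussian and independent of $\hat U_0$. Its covariance is $\Id/2+E(\tau_1\wedge T)\Gamma_0$. By (F4), Minkowski's inequality and (\ref{Claim}),
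\[
\|\hat U_T-\hat U_0-\hat G\|_{2q}^2\le Cq^2\int_0^T\bigl\|b\bigl(E(K_t|U_t),EK_t\bigr)\bigr\|_{2q}^2\,dt\lesssim\lambda\sigma^2 .
\]

It remains to remove the cutoff $T$. We have
\[
\|M_i(\tau_i)-M_i(T)\|_{2q}\le2P(\tau_i>T)^{1/(2q)}\sigma\le C\sigma/n^2 .
\]
Hence $U_T$ is within $C\sigma/n$ of the first law in the lemma. The vector $\hat U_0+\hat G$ lacks only an independent Gaussian term with covariance $E(\tau_1-T)_+\Gamma_0$, whose trace is at most $Ce^{-T}\sigma^2$. So it is within $C\sigma/n$ of the second law. Since $1/n\le\sqrt\lambda$, the lemma follows.
\end{proof}

Suppose that $U$ has covariance $\Sigma_U$ and that $U-Z$ is independent of $Z$. Define the \emph{residual}
\[
R_U=E(U-EU-\Sigma_UZ\,|\,U).
\]
If $p$ is the density of $U$, then $E(Z|U)=-\nabla\log p(U)$. So $R_U$ does not depend on the choice of $Z$, and it vanishes when $U$ is Gaussian.

\begin{proposition}\label{Resid}
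Let $\xi_1,\dots,\xi_m$, $m\le n$, be independent, centered and finitely valued, with $\kappa(\xi_i)\le\kappa$. Let $U=\sum_i\xi_i+N$, where $N$ is an independent centered Gaussian vector. Assume $\Cov N\succeq3\Id$ and $\Sigma_U\preceq6\Id$.
\begin{itemize}
\item[(a)] $\|R_U\|_2\lesssim\sqrt{m\kappa}$.
\item[(b)] Let $\Pi$ be an orthogonal projection and $M=\max_i|\Pi\xi_i|$. There are a number $\theta\lesssim\sqrt{m\kappa}+\|M\|_2$ and a function $\rho\ge0$ with $\|\rho(U)\|_2\le\theta/n$ such that
\[
|\Pi R_U|\le\theta+\rho(U)+2J\,E(M|U).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{Chain} to each $\xi_i$, obtaining laws $\mu_i^*$ and increments $\Delta_{ij}$. We use $(\delta,q)=(0,1)$ for (a) and $(\delta,q)=(1/(8m),J)$ for (b). In both cases Lemma~\ref{Chain}(c) and (F4) give
\[
\lambda_j\Bigl\|\sum_i|\Delta_{ij}|^2\Bigr\|_q\lesssim m\kappa,\qquad0\le j\le J.
\]
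Let $U^*$ be $N$ plus independent summands with laws $\mu_i^*$, where $i$ runs over any subset of the indices. Its covariance $\Sigma^*$ is at most $12\Id$. We first show that
\begin{equation}\label{Good}
\|R_{U^*}\|_{2q}\lesssim\sqrt{m\kappa}.
\end{equation}

Write $N=Z_0+Z_1+Z_2+N_0$ with independent Gaussian terms. Apply Lemma~\ref{Replace} with the noise $Z_0$ for $j=0,\dots,J-1$ in turn. This is legitimate because adding an independent vector to both laws does not increase $W_{2q}$. Finally, replace $\sum_i\Delta_{iJ}$ by an independent Gaussian vector with the same covariance. By (F4) and $\lambda_J=1$, this also costs $\lesssim\sqrt{m\kappa}$. The increments are uncorrelated, so we obtain a coupling
\[
U^*=G+e+Z_1+Z_2,\qquad\|e\|_{2q}\lesssim\sqrt{m\kappa},
\]
where $(G,e)$, $Z_1$, $Z_2$ are independent and $G+Z_1+Z_2\sim\cN(EU^*,\Sigma^*)$.

Use Lemma~\ref{Shift} with $V=(G,e,Z_2)$, the noise $Z_1$ and the statistic $U^*$. Under $\mathbb Q$, the conditional law of $Z_2$ is Gaussian with mean $(\Sigma^*)^{-1}(U^*-EU^*)$ and covariance at most $\Id$. By (F1) and data processing, $|(\Sigma^*)^{-1}R_{U^*}|^2$ is at most twice the entropy in that lemma. This proves (\ref{Good}). For $\delta=0$ the law $\mu_i^*$ is that of $\xi_i$, so (a) follows.

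For (b), Lemma~\ref{Chain}(a) lets us label the indices independently as good or bad, so that $i$ is bad with probability $\delta$ and $\xi_i$ has conditional law $\mu_i^*$ when $i$ is good. Let $\chi_i$ indicate that $i$ is bad, and let $\cB$ be generated by all $\chi_i$ and $\chi_i\xi_i$. Given $\cB$, the vector $U$ is a translate of some $U^*$, with covariance $\Sigma^*$ and residual $R^*$. Taking $Z=Z_0$, we get
\begin{equation}\label{Rdec}
R_U=E\bigl\{R^*+E(U|\cB)-(\Sigma_U-\Sigma^*)Z\,\big|\,U\bigr\}.
\end{equation}
Put $\beta=\sum_iE\chi_i|\Pi\xi_i|^2$. Restricting $M^2$ to the disjoint events that $i$ is the only bad index shows that $EM^2\ge7\beta/8$. Let $\bar x_i$ and $C_i^*$ be the mean and covariance of $\mu_i^*$. Since $(1-\delta)\bar x_i=-E\chi_i\xi_i$, the Cauchy--Schwarz inequality gives $\sum_i|\Pi\bar x_i|\le\sqrt\beta$. Therefore
\[
|\Pi E(U|\cB)|\le\sqrt\beta+2JM+\rho_1,\qquad\rho_1=\sum_i|\Pi\xi_i|\,\one\Bigl\{\sum_{l\ne i}\chi_l\ge2J\Bigr\}.
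\]
The event in the $i$th term is independent of $\xi_i$ and has probability at most $8^{-2J}=n^{-6}$. Thus $\|\rho_1\|_2\le\|M\|_2/n^2$.

With $C_i=\Cov\xi_i$ we have
\[
\Sigma_U-\Sigma^*=\sum_i\{C_i-(1-\delta)C_i^*\}-\delta\sum_iC_i^*+\sum_i\chi_iC_i^*,
\]
where $C_i-(1-\delta)C_i^*=E\chi_i\xi_i\xi_i'+(1-\delta)\bar x_i\bar x_i'$. In particular $C_i^*\preceq2C_i$. Each of the three sums is a matrix $Q$ with $0\preceq Q\preceq6\Id$ and $\tr\Pi Q\le C(1+\sum_i\chi_i)EM^2$, and $\|\Pi Q\|_F^2\le\|Q\|\tr\Pi Q$. Since $Z$ is independent of $\cB$, it follows from (\ref{Good}) and (F4) that
\[
\rho_2=|R^*|+\sqrt\beta+|\Pi(\Sigma_U-\Sigma^*)Z|\quad\text{satisfies}\quad\|\rho_2\|_{2J}\lesssim\sqrt{m\kappa}+\|M\|_2 .
\]
Take $\theta=4\|\rho_2\|_{2J}+\|M\|_2$. Then $E(\rho_2-\theta)_+^2\le\theta^24^{-2J}=\theta^2n^{-4}$. Now (\ref{Rdec}) gives (b) with $\rho(U)=E\{\rho_1+(\rho_2-\theta)_+|U\}$.
\end{proof}

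\subsubsection*{Assembling the path}

The following is a blockwise form of F\"ollmer's construction, cf.\ \cite{Lehec}.

\begin{lemma}\label{Follmer}
Let $F=(F_1,\dots,F_N)$ be a centered vector, divided into blocks, with $\Cov F=6\Id$ and $F-Z$ independent of $Z$. Put $r_l=E(F_l-6Z_l|F_1,\dots,F_l)$. After adding independent Brownian bridges to the probability space, there is $G\sim\cN(0,6\Id)$ with
\[
F_l-G_l=\int_0^1E(r_l|\cH_{l,s})\,ds .
\]
The $\sigma$--fields $\cH_{l,s}$ increase in lexicographic order, and $\cH_{l,s}$ is contained in the $\sigma$--field generated by $F_1,\dots,F_l$ and the bridges.
\end{lemma}

\begin{proof}
Let $\Upsilon_l(s)=sF_l+\sqrt6\,\beta_l(s)$ with standard bridges $\beta_l$. Let $\cH_{l,s}$ be generated by $\Upsilon_1,\dots,\Upsilon_{l-1}$ and by $\Upsilon_l$ up to time $s$. In this filtration $\Upsilon_l$ has drift $E\{(F_l-\Upsilon_l(s))/(1-s)\,|\,\cH_{l,s}\}$. Removing the drift leaves a Brownian motion with covariance $6\Id$ that is independent of $\cH_{l,0}$. Let $G_l$ be its value at time $1$.

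Let $p$ be the conditional density of $F_l$ given the earlier blocks, so that $r_l=F_l+6\nabla\log p(F_l)$. Given $\cH_{l,s}$, the density of $F_l$ is proportional to $p(x)\exp\{-|\Upsilon_l(s)-sx|^2/(12s(1-s))\}$. Its gradient integrates to zero, which says that the drift equals $E(r_l|\cH_{l,s})$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{Main}]
Restricting to the range of $\Gamma$, we may assume that $\Gamma$ is invertible. We treat (i) and (ii) together. The \emph{size} of a random path $x$ is $\sup_t\|x(t)\|_2$ in case (i) and $\|\sup_t|x(t)|\,\|_2$ in case (ii). Accordingly, $\mathfrak e^2$ stands for $\cR_n$ or $\cR_n+\cM_n^*$. By gluing couplings, the smallest size of a difference satisfies the triangle inequality on laws of paths.

\emph{Step 1: reduction to smoothed steps.} Let $e_m$ be this distance between $m$ steps of $S$ and of the Gaussian walk, at integer times. Let $e_m'$ be the corresponding distance for the step $X+G$, where $G\sim\cN(0,\Gamma)$ is independent of $X$. In a walk of length $2m$, make the even--numbered steps Gaussian at cost $e_m$. At even times the result is a walk with steps $X+G$. Odd times add a single step of either walk, and these have size $\lesssim\mathfrak e$. Hence
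\[
e_{2m}\le e_m+e_m'+C(\log n)^a\mathfrak e .
\]
Also $e_1\le2\mathfrak e$, and the Brownian oscillations between integer times have size $\lesssim\mathfrak e$. So it suffices to prove $e_m'\lesssim\mathfrak e$ for all powers of two $m\le n$.

Choose $\tilde X=E(X|\cG)$ with $\cG$ finite and $\|X-\tilde X\|_2\le\|X\|_2/n$. At cost $2\|X\|_2$ we may replace the steps $X_i+G_i$ by $\tilde X_i+\tilde G_i$, with independent $\tilde G_i\sim\cN(0,2\Gamma-\Cov\tilde X)$.

\emph{Step 2: Haar coefficients.} Each vector $\psi$ of the orthonormal Haar basis of $\R^m$, including the constant one, has modulus $h^{-1/2}$ on a dyadic interval of some length $h$ and vanishes elsewhere. Enumerate the pairs $(k,\psi)$ with $\Pi_k\ne0$ in decreasing order of $h2^{-k}$. For the $l$th pair put
\[
F_l=\sqrt3\sum_{i\le m}\psi(i)\,\Gamma^{-1/2}\Pi_k(\tilde X_i+\tilde G_i),
\]
regarded as an element of the range of $\Pi_k$. Then $\Cov F=6\Id$, and the Gaussian part of $F$ has covariance at least $3\Id$. Apply Lemma~\ref{Follmer} and invert the transformation on the resulting Gaussian vector. This produces a walk with steps $\cN(0,2\Gamma)$.

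For each $t$, at most $J+1$ of the sums $\sum_{i\le t}\psi(i)$ are nonzero, and each is at most $\sqrt h$ in modulus. So the error in block $k$ at time $t$ is bounded by a sum of at most $J+1$ of the variables
\[
\mathfrak d_l=2^{-k}\sqrt h\,|F_l-G_l| .
\]

\emph{Step 3: localization.} Fix $l$ with its $k$, $\psi$ and $h$. Let $F^+$ collect all coefficients whose ordering value is at least $h2^{-k}$. It includes $F_1,\dots,F_l$. In block $j$ it contains the Haar vectors of length at least $h_j=h2^{j-k}$, so only blocks with $h_j\le m$ occur, and these have $j\le k+J$.

Write $F^+=\sum_{i\le m}\xi_i+N$, where $\xi_i$ is the contribution of $\tilde X_i$ and $N$ is Gaussian. Let $U$ be $N$ plus the $h$ summands with $\psi(i)\ne0$, and let $\Pi$ be the projection onto the coordinates of $F_l$. The vector $F^+-U$ is independent of $N$ and of these summands, and $\Pi(F^+-U)=0$. Hence $\Pi\Sigma_U=6\Pi$ and $\Pi R_U=E(F_l-6Z_l\,|\,U,F^+)$. Consequently
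\begin{equation}\label{Local}
r_l=E(\Pi R_U\,|\,F_1,\dots,F_l).
\end{equation}

To bound $\kappa(\xi_i)$, define
\[
V_j=E|\Pi_jX|^2+\sup_{1\le w\le n}w\Lambda_{\Pi_jX}(w4^{-j}).
\]
Then $\Lambda_{\Pi_jX}(w4^{-j})\le V_j/w$ for all $0<w\le n$. Restricting $w$ to powers of two loses at most a factor $2$, so $\sum_jV_j\le CJ\cR_n$.

The squares of the entries at $i$ of the Haar vectors of length at least $h_j$ add up to $c_j^2=\min\{1,2/h_j\}\ge1/n$. Thus $\xi_i$ is an isometric image of $(\sqrt3\,c_j\Gamma^{-1/2}\Pi_j\tilde X_i)_j$. The $j$th component is the image of $\Pi_j\tilde X_i$ under a map of squared norm at most $s_j^2=12\cdot4^jc_j^2$. Let $u_j=\min\{1,2^{j-k+J}\}$, so that $\sum_{j\le k+J}u_j=2J+2$. Split $\lambda\le1$ into the parts $\lambda u_j/(2J+2)$. Lemma~\ref{Calc}(a) and (b) yield
\[
\lambda\Lambda_{\xi_i}(\lambda)\le\sum_j\lambda s_j^2\,\Lambda_{\Pi_jX}\Bigl(\frac{\lambda u_j}{(2J+2)s_j^2}\Bigr)\le CJ\sum_j\frac{4^jc_j^4V_j}{u_j}.
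\]
The right side also bounds $\Var\xi_i/n$, because $1/n\le c_j^2$. Moreover $4^jc_j^4\le4\cdot4^kh^{-2}u_j^2$. We conclude that
\begin{equation}\label{Kappa}
h\,\kappa(\xi_i)\le CJ\,\frac{4^k}h\,\bar V_k,\qquad\bar V_k=\sum_{j\le k+J}\min\{1,2^{j-k+J}\}V_j,\qquad\sum_k\bar V_k\le CJ^2\cR_n .
\end{equation}

\emph{Step 4: conclusion.} Lemma~\ref{Follmer}, (\ref{Local}), Proposition~\ref{Resid}(a) and (\ref{Kappa}) give $E\mathfrak d_l^2\lesssim\bar V_k$. Summing over the orthogonal blocks proves (i).

For (ii), let $\theta_l$, $\rho_l$ and $M_l$ be the quantities $\theta$, $\rho(U)$ and $M$ of Proposition~\ref{Resid}(b) for the index $l$. Put
\[
\Xi_k=\max_l\,2^{-k}\sqrt h\,(\theta_l+\rho_l+2JM_l),
\]
where $l$ runs over the $m$ indices of block $k$ and $h$ depends on $l$. We have $2^{-k}\sqrt h\,M_l\le4\max_{i\le m}|\Pi_k\tilde X_i|$. Bounding the maximum of the terms with $\rho_l$ by their sum, and using (\ref{Kappa}) and Jensen's inequality, we get
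\[
E\Xi_k^2\lesssim\bar V_k+E\max_{i\le n}|\Pi_kX_i|^2 .
\]
The independence in Step~3 gives $E(M_l|U)=E(M_l|U,F^+)$. So (\ref{Local}) implies $2^{-k}\sqrt h\,|r_l|\le E(\Xi_k|F_1,\dots,F_l)$, and hence $\mathfrak d_l\le\int_0^1E(\Xi_k|\cH_{l,s})\,ds$. By Doob's inequality, the maximum of $\mathfrak d_l^2$ over block $k$ has expectation at most $4E\Xi_k^2$. Summing over $k$ proves (ii).
\end{proof}

\section{Asymptotics for bilinear forms of sample covariance matrices}\label{SecCov}

\subsection{An arbitrary number of forms}

For independent, identically distributed observations with finite fourth moments, Theorem~\ref{Main} applies directly to (\ref{Dn}) and gives the optimal error, up to logarithms, for each law and each family of forms. We now derive an explicit bound that also allows serial dependence. Under Assumption (B) put
\[
\Theta(h)=\sum_{j\ge1}\delta_j\min\{1,j/h\}^{1/2}.
\]
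This tends to zero as $h\to\infty$, and it vanishes if $Y_i=f(\epsilon_i)$.

\begin{theorem}\label{Forms}
Assume (B), and let $|v_j|,|w_j|\le1$ for $j\le L$, with $L$ arbitrary. Then $\Gamma_\infty=\lim_{N\to\infty}\Cov\cD_N(1)$ exists. For each $n\ge2$, the process $\cD_n$ can be coupled with a Brownian motion $\bar B$ with covariance $\Gamma_\infty$ so that
\begin{equation}\label{Eps}
\Bigl\|\sup_{t\in[0,1]}|\cD_n(t)-\bar B(t)|\Bigr\|_2\le\varepsilon_n:=C\min_{1\le h\le n}\Bigl\{\Theta(h)+h(\log n)^a\sqrt{\frac{\varrho^{2-\alpha/2}}n}\Bigr\}.
\end{equation}
Here $h$ runs over the integers, and $C,a$ depend only on $K$ and $\alpha$.
\end{theorem}

For arrays with fixed $K,\alpha$ and a common summable bound on the $\delta_j$, the error thus vanishes as soon as $\varrho^{2-\alpha/2}(\log n)^{2a}=o(n)$. Neither linearity nor independence between coordinates is needed. For comparison, Mikulincer \cite{Mik} treats a single sum of independent observations under log--concavity and symmetry assumptions.

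The constraint on the dimension cannot be dropped, even for $\ell_1$--normed weights.

\begin{theorem}\label{Sharp}
Let $d\ge8$, and let the $Y_i$ be i.i.d.\ with mean zero and $\Sigma=\Id$. Let $(v_j,w_j)$ run through the $L=d^2$ pairs of coordinate vectors. Let $\mathfrak s_n$ be the infimum of $\sup_tE|\cD_n(t)-\bar B(t)|^2$ over all couplings with a Brownian motion with covariance $\Cov\cD_n(1)$.
\begin{itemize}
\item[(i)] For every law with $\sup_{|u|=1}E(u'Y_1)^4\le K$ we have $\mathfrak s_n\ge c_K\min\{1,d/n\}$.
\item[(ii)] For each $\alpha\in(0,2]$ there is a law on $\{-1,1\}^d$ that satisfies (B) with $K=2$ and $\varrho=d$, and for which $\mathfrak s_n\ge c\min\{1,d^{2-\alpha/2}/(n\log d)\}$.
\end{itemize}
\end{theorem}

So, up to logarithms, the squared error for the whole matrix is $\min\{1,d/n\}$ for every isotropic sub--Gaussian law with a fixed constant $K$. For sub--exponential laws it can be as large as $\min\{1,d^{3/2}/n\}$.

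\subsection{Proofs}

\begin{lemma}\label{SubG}
If (A) holds and $Ee^{u'X}\le e^{u'Qu/2}$ for a symmetric matrix $Q$ and all $u$, then $\cE_n^*\lesssim\tr Q$.
\end{lemma}

\begin{proof}
Let $\lambda=w4^{-k}$. Split the range of $\Pi_k$ into the spectral subspaces of $\Pi_kQ\Pi_k$ for eigenvalues at most $\lambda/2$ and above $\lambda/2$. By (F1), the first contributes at most $\lambda r$ to $\Phi_{\Pi_kX}(r)$. The second has dimension at most $2\tr(\Pi_kQ)/\lambda$, with variance at most $4^{-k}$ in each direction. Thus $w\Lambda_{\Pi_kX}(\lambda)\le2\tr\Pi_kQ$, and $\cR_n\le3\tr Q$. Minkowski's inequality gives $\|\Pi_kX\|_p^2\le Cp\tr\Pi_kQ$ for $p\ge2$. Taking $p=2+\log n$ shows that $\cM_n^*\le C\log n\,\tr Q$. Now apply Theorem~\ref{Main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Forms}]
Constants may now depend on $K$ and $\alpha$. The map $\cA Q=L^{-1/2}(v_j'Qw_j)_{j\le L}$ has Hilbert--Schmidt norm at most $1$. Put $X_i=\cA(Y_iY_i'-\Sigma)$ and
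\[
D_{ij}=E(X_i|\epsilon_{i-j},\dots,\epsilon_i)-E(X_i|\epsilon_{i-j+1},\dots,\epsilon_i).
\]
Then $X_i=\sum_{j\ge0}D_{ij}$, and $\|D_{ij}\|_2\le C\delta_j$ by H\"older's inequality. For fixed $j$ the $D_{ij}$ are reverse martingale differences in $i$. So the terms with $j>j_0$ contribute at most $C\sum_{j>j_0}\delta_j$ to $\|\cD_N(1)\|_2$, uniformly in $N$. The remaining terms form a stationary $j_0$--dependent sequence. Hence $\Gamma_\infty$ exists.

Cut time into blocks of length $h$, and let $\tilde X_i$ be the conditional expectation of $X_i$ given the innovations of its block. Then $X_i-\tilde X_i$ is the sum of those $D_{ij}$ for which $i-j$ lies outside that block. For given $j$ and $N\ge h$, this concerns at most $2N\min\{1,j/h\}$ indices $i\le N$. Doob's inequality gives
\begin{equation}\label{Block}
\Bigl\|\max_{t\le N}\Bigl|\sum_{i\le t}(X_i-\tilde X_i)\Bigr|\,\Bigr\|_2\le C\sqrt N\,\Theta(h).
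\end{equation}
The block sums of the $\tilde X_i$ are i.i.d.\ copies of a vector $T$. Letting $N\to\infty$ in (\ref{Block}) and using (F2), we find $b(\Gamma_\infty,h^{-1}\Cov T)\le C\Theta(h)$. Since $\|\tilde X_i\|_p\le Cp^{2/\alpha}$, incomplete blocks contribute at most $h\|\max_{i\le n}|\tilde X_i|\,\|_2\lesssim h$.

Let $y=eK\sqrt\varrho\,(4\log n)^{1/\alpha}$ and $\check Y_i=Y_i\one_{\{|Y_i|\le y\}}$. Define $\check T$ in the same way as $T$, from the centered matrices $\check Y_i\check Y_i'-E\check Y_i\check Y_i'$. Markov's inequality gives $P(|Y_i|>y)\le n^{-4}$, so $\|T-\check T\|_2\le Ch/n$. For unit vectors $u$ and $p\ge1$,
\[
\|u'\check Y_0\|_{2p}^2\le\min\{K^2(2p)^{2/\alpha},y^2\}\le2pK^\alpha y^{2-\alpha}.
\]
Let $\zeta\ge0$ have norm at most $1$ in the dual of $L_p$. The matrix $E\zeta\check Y_0\check Y_0'$ is positive semidefinite, with trace at most $y^2$ and operator norm at most $2pK^\alpha y^{2-\alpha}$. Its squared Frobenius norm is at most the product of the two. By duality,
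\[
\|\check Y_0'Q\check Y_0\|_p\le C\sqrt p\,y^{2-\alpha/2}\|Q\|_F\qquad\text{for all matrices }Q .
\]
So $\check Y_0\check Y_0'$ is sub--Gaussian after centering. By Jensen's and H\"older's inequalities, $\check T$ satisfies the hypothesis of Lemma~\ref{SubG} with the matrix $Ch^2y^{4-\alpha}\cA\cA^*$. Its trace is $\lesssim h^2\varrho^{2-\alpha/2}$.

Apply that lemma to the block sums and rescale. Then change the covariance of the Brownian motion from $h^{-1}\Cov\check T$ to $\Gamma_\infty$. By (F2) and Doob's inequality, this costs at most $C\Theta(h)+C\sqrt h/n$ on $[0,1]$. Collecting the errors proves (\ref{Eps}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Sharp}]
Let $X=Y_1Y_1'-\Id$, so that $\mathfrak s_n=\cE_n/(nd^2)$. Under the moment condition in (i),
\[
\tr\Gamma^2\le E(Y_1'Y_2)^4\le K^2d^2 .
\]
Let $G\sim\cN(0,\Gamma)$. Splitting the spectrum of $\Gamma$ at $s$ and using (F1) gives $\Phi_G(r)\le2sr+\tr\Gamma^2/s$. Optimizing in $s$ yields $\Phi_G(r)\le3Kd\sqrt r$.

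Suppose that $\Phi_X(r)\ge d^2/8$. Then (\ref{Lower}) shows that, for integers $t\le n$,
\[
\sqrt{\cE_n}\ge\sqrt t\,\bigl\{d/\sqrt8-(3Kd\sqrt{tr})^{1/2}\bigr\}.
\]
The right side is at least $\sqrt t\,d/4$ when $t\le c_Kd^2/r$. Together with $\cE_n\ge E|X|^2\ge d^2/8$, this gives
\begin{equation}\label{LowCov}
\mathfrak s_n\ge c_K\min\{1,d^2/(nr)\}.
\end{equation}

For (i) take $\omega=Y_1+Z$. Then $I(X;\omega)\le d$. Comparison with the best linear predictor gives $E|E(Y_1|\omega)|^2\ge d/2$. Since $\|E(Y_1Y_1'|\omega)\|_F\ge|E(Y_1|\omega)|^2$, we get $\Phi_X(d)\ge d^2/4-d\ge d^2/8$. So (\ref{LowCov}) holds with $r=d$.

For (ii) let $p$ be the least even integer with $p\ge\max\{4,d^{\alpha/2}\}$, and let $Y_1$ consist of the $p$--wise independent signs of (F6). For $|u|=1$, the even moments of $u'Y_1$ up to order $p$ are those of a Rademacher sum. Hence $E(u'Y_1)^4\le3$, and $\|u'Y_1\|_s\le\sqrt{s+2}\le2s^{1/\alpha}$ for $1\le s\le p$. For $s\ge p$ we have $|u'Y_1|\le\sqrt d\le s^{1/\alpha}$. So (B) holds. The choice $\omega=Y_1$ gives $\Phi_X(p\log(2d))=d^2-d$, and (\ref{LowCov}) completes the proof.
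\end{proof}

\section{The trace and shrinkage estimation}\label{SecShr}

For a $d\times d$ matrix $A$ and a weight $W\in[0,1]$ let $A^s(W)=(1-W)A+Wd^{-1}\tr(A)\Id$. With $\hat\Sigma_n=n^{-1}\sum_{i\le n}Y_iY_i'$, the matrix $\hat\Sigma_n^s(W)$ is the linear shrinkage estimator of Ledoit and Wolf \cite{LW}. In \cite{SvS18}, one bilinear form of it is approximated uniformly in $W$. Under (B), a single Gaussian matrix serves the trace, all weights and any prescribed family of forms.

\begin{corollary}
Under the assumptions of Theorem~\ref{Forms}, there is a coupling with a centered Gaussian matrix $G$, having the long--run covariance of $(Y_iY_i')$, such that $\Delta=\sqrt n(\hat\Sigma_n-\Sigma)-G$ satisfies
\[
E|d^{-1}\tr\Delta|^2\le2\varepsilon_n^2,\qquad E\sup_{0\le W\le1}\frac1L\sum_{j=1}^L|v_j'\Delta^s(W)w_j|^2\le2\varepsilon_n^2 .
\]
\end{corollary}

Since $\Delta^s(W)=\sqrt n(\hat\Sigma_n^s(W)-\Sigma^s(W))-G^s(W)$, this covers data--driven weights, with the estimator centered at $\Sigma^s(W)$ for the same weight.

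\begin{proof}
Apply Theorem~\ref{Forms} to the list that contains each given pair $d$ times and each pair of equal coordinate vectors $L$ times. Let $\cA$ be the map belonging to this list. Then $\bar B(1)$ has the law of $\cA G$, so we may realize it as $\cA G$. This gives
\[
E\Bigl\{\frac1L\sum_j|v_j'\Delta w_j|^2+\frac1d\sum_\nu\Delta_{\nu\nu}^2\Bigr\}\le2\varepsilon_n^2 .
\]
Both claims follow from $|d^{-1}\tr\Delta|^2\le d^{-1}\sum_\nu\Delta_{\nu\nu}^2$, from $|v_j'w_j|\le1$ and from convexity in $W$.
\end{proof}

\appendix
\section{Notation and standard facts}

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the positive semidefinite order.

\medskip\noindent(F1) Let $\xi\sim\nu$ satisfy $Ee^{u'(\xi-E\xi)}\le e^{s|u|^2/2}$ for all $u$. By the variational formula for relative entropy, the means of $\nu'$ and $\nu$ differ by at most $\sqrt{2sD(\nu'\|\nu)}$. Hence $\Phi_\xi(r)\le2sr$.

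\medskip\noindent(F2) The Bures distance \cite{BJL} between positive semidefinite matrices is
\[
b(Q,A)=W_2(\cN(0,Q),\cN(0,A))=\min_{O\text{ orthogonal}}\|Q^{1/2}-A^{1/2}O\|_F .
\]
Adding independent couplings shows that $b^2(\sum Q_i,\sum A_i)\le\sum b^2(Q_i,A_i)$. By homogeneity, $b^2$ is therefore jointly convex. A Gaussian pair with the same joint covariance as $(\xi,\eta)$ shows that $b(\Cov\xi,\Cov\eta)\le\|\xi-\eta\|_2$.

\medskip\noindent(F3) If symmetric matrices $Q$ and $A$ have orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$, then $\tr f(Q)g(A)=\sum_{i,j}(u_i'v_j)^2f(x_i)g(y_j)$. So scalar inequalities between sums of products $f(x)g(y)$ carry over to traces. In particular $b(Q,A)\le\|Q^{1/2}-A^{1/2}\|_F$, and the latter is at most $\|Q-A\|_F/(2\sqrt\gamma)$ if $Q,A\succeq\gamma\Id$.

\medskip\noindent(F4) For $p\ge2$ and a martingale $M$ in Euclidean space started at zero, in discrete or continuous time, $\|M_t\|_p\le p\,\|[M]_t^{1/2}\|_p$, where $[M]$ is the scalar quadratic variation \cite{Burk}. For independent variables $0\le z_i\le z$, Bernstein's inequality gives $\|\sum z_i\|_q\le C(\sum Ez_i+qz)$. Centered Gaussian vectors satisfy $\|G\|_p\le\sqrt p\,\|G\|_2$.

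\medskip\noindent(F5) \emph{Walsh's Brownian motion} \cite{BPY}. Let $\nu$ be centered and finitely supported, and let $\beta$ be a real Brownian motion. Give the excursions of $|\beta|$ independent marks with law $\nu$, and let $\zeta(t)$ be the mark at time $t$. Put $\tau=\inf\{t:|\beta(t)|=1\}$. Then $M(t)=|\beta(t\wedge\tau)|\,\zeta(t\wedge\tau)$ is a continuous martingale, because future marks are centered. Its diffusion matrix is $\one_{\{\tau>t\}}\zeta(t)\zeta(t)'$. For $0<t\le\infty$, the mark $\zeta(t\wedge\tau)$ has law $\nu$ and is independent of $\beta$. In particular $M(\tau)\sim\nu$. Moreover $E\tau=1$ and $P(\tau>t)\le Ce^{-t}$.

\emph{The mimicking theorem} \cite[Corollary~3.7]{BS}. Let $U_t=U_0+\int_0^ts_u\,dN(u)$ be an It\^o process with $E\int_0^t\|s_us_u'\|\,du<\infty$ for all $t$. There is a measurable function $\hat s$, with values in square matrices, such that $\hat s\hat s'(t,U_t)=E(s_ts_t'|U_t)$ for almost all $t$. Further, the equation $d\hat U_t=\hat s(t,\hat U_t)\,d\hat N(t)$ has a weak solution for which $\hat U_t$ has the law of $U_t$ for every $t$.

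\medskip\noindent(F6) For all $p,d$ there is a vector of $d$ uniform signs that are $p$--wise independent and have joint entropy at most $p\log(2d)$, cf.\ \cite{Joffe}. Take a uniformly random polynomial of degree less than $p$ over a field of size $2^s\in[\max\{d,2\},2d]$, evaluate it at $d$ distinct points, and keep one bit of each value.

\end{document}
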